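# THE SIMULATION COST OF STRUCTURAL ESTIMATION AT A JUMP BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adversarial estimator of Kaji, Manresa, and Pouliot matches maximum likelihood in regular models once the number $m$ of simulated observations outgrows the sample size $n$. We determine what any estimator based on simulated outcomes can achieve when the conditional density of a scalar outcome jumps at a parameter-dependent boundary. Shocks are drawn at random, the researcher chooses the covariates at which to simulate, and $m\gtrsim n$. Let the parameter be scalar and act monotonically, and let the boundary have smoothness $p$ and underlying dimension $d^*$. If the covariates are chosen without looking at outcomes, the likelihood's rate $1/n$ takes $n^{1+\min\{1,d^*/p\}}$ draws, up to logarithmic factors. If they are chosen sequentially, the limiting minimax error probability is exactly that of $\min\{n,m/(\kappa\log n)\}$ observations with a known likelihood, where $\kappa=d^*/(p+d^*)$. With $m=o(n\log n)$, every estimator misses the rate $1/n$ in some fixed model with an infinitely smooth boundary, although the oracle adversarial estimator attains it there with $m=n$. For vector parameters identified by the boundary at a linear rate, order $n\log n$ draws remain sufficient.

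## 1 INTRODUCTION

Many structural models are easy to simulate but have no tractable likelihood. It is then natural to ask how much simulation is needed to recover the precision that the likelihood would have given.

Kaji, Manresa, and Pouliot (2023, henceforth KMP) give an attractive answer for regular models. They train a discriminator to separate $n$ actual observations from $m$ simulated ones and choose the parameter at which it does worst. Under correct specification and an orthogonality condition on the discriminator, $m\asymp n$ yields the Hellinger rate $n^{-1/2}$ of maximum likelihood. The asymptotic variance is $1+n/m$ times the inverse Fisher information, a factor familiar from indirect inference (Nickl and Pötscher, 2010).

Their theory requires a density that is differentiable in the parameter. This excludes many auction and search models, in which the density jumps at a boundary that moves with the parameter (Flinn and Heckman, 1982; Paarsch, 1992). There, the Hellinger rate $n^{-1/2}$ means an estimation error of order $1/n$. This is attained by methods that use the likelihood or a formula for the boundary (Donald and Paarsch, 2002; Hirano and Porter, 2003; Chernozhukov and Hong, 2004). The simulation and distance methods developed for these models settle for $n^{-1/2}$ (Laffont, Ossard, and Vuong, 1995; Li, 2010; Fan and Park, 2024).

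One may hope that a rich discriminator closes this gap. KMP observe that their loss handles moving supports more gracefully than the likelihood does. We also verify, in an exponential location model, that the infeasible oracle discriminator gives the rate $1/n$ with $m=n$.

This paper shows that no feasible discriminator can guarantee the same, and finds the simulation budget that is needed instead. We consider a scalar outcome that increases in a scalar parameter, with $m\gtrsim n$. As a function of the covariates, the boundary has smoothness $p$ and underlying dimension $d^*$, and we put $\kappa=d^*/(p+d^*)$. The answer turns on something that KMP treat as a detail of implementation: the choice of covariates for the simulated data.

| Choice of covariates | Minimax error | Draws needed for the rate $1/n$ |
|---|---|---|
| Before seeing any outcome, as in KMP (up to logarithms) | $n^{-1}+(m+nm^{1-\kappa})^{-1/2}$ | $n^{1+\min\{1,d^*/p\}}$ |
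| Sequential | $n^{-1}\max\{1,\ \kappa n\log n/m\}$ | of order $n\log n$ |

The second row is exact, including the constant $\kappa$. Thus $\max\{1,\kappa n\log n/m\}$ is the counterpart of KMP's factor $1+n/m$. Dimension costs a power of $n$ under their simulation scheme, but only a bounded constant under a sequential one. The lower bounds apply to every estimator that learns the model from simulated outcomes with randomly drawn shocks. They imply that if $m=o(n\log n)$, every sequence of discriminators violates KMP's orthogonality condition in some fixed model with one covariate and a $C^\infty$ boundary.

Several ingredients have precedents. For $m\asymp n$ and $d^*=1$, the first row is the known rate for integrals of a boundary curve (Korostelev and Tsybakov, 1993; Reiß and Selk, 2017). We borrow from that literature the idea of counting observations below an estimated boundary, and the use of shifted grids in lower bounds. Gerber and Polyanskiy (2022) show that likelihood-free testing with the fewest actual observations requires enough simulations to learn the distributions, and the first row is in the same spirit.

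Simulating until a first success is inverse binomial sampling (Haldane, 1945). It is used for $p$-values by Besag and Clifford (1991) and for discrete likelihoods by van Opheusden, Acerbi, and Ma (2020). Always sampling the most promising unit is familiar from bandit problems (Berry et al., 1997; Chandrasekaran and Karp, 2014). To our knowledge, neither the minimax tradeoff between $n$ and $m$ in boundary models nor any lower bound for sequential simulation in them was previously available. The main new argument is a martingale bound on the likelihood ratio that holds for every sequential design and delivers the exact constant.

Section 2 describes the framework and a sequential algorithm. Section 3 works through an example. Section 4 states the general results, including an extension to vector parameters. Proofs are in the Appendix.

## 2 SIMULATION FRAMEWORK

We observe i.i.d. pairs $(y_i,x_i)$, $i=1,\dots,n$, with
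$$y_i=T_{\theta_0}(x_i,z_i)\in\mathbb R .$$
The covariate $x_i$ has an arbitrary distribution $P_x$ on $[0,1]^d$. The unobserved shock $z_i\sim\tilde P_0$ is independent of $x_i$. The researcher learns about the model by simulation only.

**Definition** (Procedure). A *draw* at a covariate value $\tilde x$ generates a new independent shock $\tilde z\sim\tilde P_0$ and returns the path $\theta\mapsto T_\theta(\tilde x,\tilde z)$. A *procedure* makes at most $m$ draws, at $\tilde x_1,\tilde x_2,\dots$, and reports an estimate $\hat\theta$. Each $\tilde x_j$, and finally $\hat\theta$, may be any measurable function of the data, the earlier draws, and an independent random seed. The procedure is *one-shot* if every $\tilde x_j$ depends only on $x_1,\dots,x_n$ and the seed.

As in KMP, $m$ counts shocks, and a shock may be reused at every parameter value. Their estimator minimizes over $\theta$ the maximum over a class of discriminators $D$ of
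$$\mathbb M_\theta(D)=\frac1n\sum_{i=1}^n\log D(y_i,x_i)+\frac1m\sum_{j=1}^m\log\bigl(1-D(T_\theta(\tilde x_j,\tilde z_j),\tilde x_j)\bigr).$$
They obtain the $\tilde x_j$ by copying or bootstrapping the actual covariates. Their estimator is therefore one-shot, whatever the discriminator. So are the usual forms of simulated moments and indirect inference.

Let $g_\theta(x)$ be the lower boundary of the support of $T_\theta(x,z)$, and suppose for now that $\theta\in\Theta=[-1,2]$ and that $T_\theta$ increases in $\theta$. A researcher who knew $g$ could compute
$$\tau_i=\max\{\theta\in\Theta:g_\theta(x_i)\le y_i\},\qquad \theta_N^\circ=\min_{i\le N}\tau_i .$$
We call $\theta^\circ_N$ the *boundary estimator* based on $N$ observations. It is the largest parameter value that supports all of them.

Simulation gives lower bounds on $\tau_i$, because a draw with $T_\theta(x_i,\tilde z)\le y_i$ proves that $\tau_i\ge\theta$. The following algorithm keeps the best such bound $\lambda_i$ for each observation. It always simulates at the observation that the model has so far been least able to reproduce.

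> **Algorithm 1** (Sequential boundary estimation)
>
> **Input:** a set $\mathcal I$ of observations and a budget $m$.
> 1. Set $\lambda_i\leftarrow-1$ for $i\in\mathcal I$.
> 2. Repeat $m$ times: pick $i\in\mathcal I$ with the smallest $\lambda_i$, make a draw at $x_i$, and set $\lambda_i\leftarrow\max\bigl(\{\lambda_i\}\cup\{\theta:T_\theta(x_i,\tilde z)\le y_i\}\bigr)$.
>
> **Output:** $\hat\theta=\min_{i\in\mathcal I}\lambda_i$, or $0$ if $\mathcal I$ is empty.

## 3 ILLUSTRATION WITH A SIMPLE EXAMPLE

All of our lower bounds are proved in the exponential location model
$$T_\theta(x,z)=\theta+\gamma(x)+z,\qquad z\sim\mathrm{Exp}(1),\qquad x\sim U[0,1]^d, \tag{1}$$
with $\theta_0\in[0,1]$. Throughout, $\mathrm{Exp}(k)$ has rate $k$. The function $\gamma$ stands for the part of the model that is accessible only by simulation. If it were known, the maximum likelihood estimator would be $\theta_n^\circ$. The squared Hellinger distance between $\theta$ and $\theta_0$ is $2(1-e^{-|\theta-\theta_0|/2})$, so KMP's rate corresponds to $\hat\theta-\theta_0=O_P(1/n)$.

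### 3.1 The Oracle Discriminator

The oracle discriminator is $D_\theta=p_{\theta_0}/(p_{\theta_0}+p_\theta)$, where $p_\theta$ is the conditional density of $y$ given $x$. The jump causes it no difficulty.

**Proposition 1** (Rate of the oracle). *In model (1), let $n=O(m)$. If $\hat\theta\in\Theta$ satisfies $\mathbb M_{\hat\theta}(D_{\hat\theta})\le\mathbb M_{\theta_0}(D_{\theta_0})+O_P(1/n)$, then $\hat\theta-\theta_0=O_P(1/n)$.*

### 3.2 Where the Draws Are Needed

The following heuristic explains the rates. Precision $1/n$ comes from the few observations within $1/n$ of the boundary. The oracle knows which they are, while a feasible procedure has to find them.

Locating the boundary to within $1/n$ at one covariate value takes about $n$ draws. A one-shot procedure must do this everywhere. It can use all $n$ observed covariates, or a grid of $n^{d^*/p}$ points followed by interpolation. The cheaper option costs $n^{1+\min\{1,d^*/p\}}$.

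A sequential procedure can abandon an observation as soon as a simulated outcome falls below it. The $j$th closest observation to the boundary lies at distance about $j/n$, so it takes about $n/j$ draws to dismiss. The actual data alone locate the boundary to within $n^{-(1-\kappa)}$, which leaves $n^\kappa$ candidates. The total cost is
$$\sum_{j\le n^\kappa}\frac nj\approx\kappa n\log n .$$
Theorem 4 shows that no allocation rule or estimator can save a fixed fraction of these draws.

### 3.3 Limits of the Analysis

We treat correctly specified models with a scalar outcome and a one-sided jump. The Roy model in KMP has a density that vanishes at its moving boundary and is not covered. Nothing here contradicts their theorems, which exclude jumps.

The lower bounds also presume that shocks are drawn at random. A researcher who knows which shock produces the smallest outcome, and can feed it to the simulator, can evaluate $g$ directly. Merely observing the shocks does not help; see the remark after Theorem 4.

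## 4 STATISTICAL PROPERTIES

Fix a constant $A\ge3$. The first assumption describes the jump.

**Assumption 1** (Jump at the boundary). For all $\theta,\theta',x,z$, we have $T_\theta(x,z)\ge g_\theta(x)$, $|g_\theta(x)|\le A$, and $|T_\theta(x,z)-T_{\theta'}(x,z)|\le A\|\theta-\theta'\|$. For all $\theta$ and $x$, the *excess* $T_\theta(x,z)-g_\theta(x)$ has a density that is bounded by $A$ and is at least $e^{-u}$ at every $u\in[0,1/A]$.

**Assumption 2** (Monotone scalar parameter). $\Theta=[-1,2]$, $\theta_0\in[0,1]$, and $T_{\theta'}(x,z)-T_\theta(x,z)\ge\theta'-\theta$ whenever $\theta'\ge\theta$.

The two lower bounds fix the units of $y$ and $\theta$, which is needed to speak of an exact constant.

**Example** (Procurement auction; Paarsch, 1992). Let $I\ge2$ bidders have independent exponential costs with mean $\mu=e^{\theta+\gamma(x)}$, where $\gamma$ is bounded. The winning bid is $\mu\{z/I+1/(I-1)\}$ with $z\sim\mathrm{Exp}(1)$. Its logarithm satisfies Assumptions 1 and 2 for large $A$.

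Next we specify what is known about the boundary as a function of the covariates.

**Assumption 3** (Complexity of the boundary). Every $g_\theta$ belongs to a known class $\mathcal G$ of measurable functions bounded by $A$, and one of the following holds.

(a) $\mathcal G$ contains all such functions. In this case we set $p=0$ and $d^*=1$.

(b) For some $p>0$ and $d^*\in\{1,\dots,d\}$, the logarithm of the $b$-covering number of $\mathcal G$ in the supremum norm is $O(b^{-d^*/p})$ as $b\to0$. Moreover, $\mathcal G$ contains $\theta+\gamma$ for every $\theta\in\Theta$ and every smooth function $\gamma$ of the first $d^*$ coordinates whose Hölder norm $\|\gamma\|_{C^p}$ is below some fixed positive constant.

In either case, let $\kappa=d^*/(p+d^*)\in(0,1]$. Case (b) covers Hölder balls of sufficiently large radius, with $d^*=d$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). It also covers the hierarchical interaction models of Bauer and Kohler (2019), which KMP use for neural networks, when the index vectors are bounded and the components range over sufficiently large Hölder balls with $p\ge1$. The components are then Lipschitz, so covering each of them covers the composition.

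**Assumption 4** (Simulation budget). $n=O(m)$.

Let $\mathcal M$ be the set of all $(T,\tilde P_0,P_x,\theta_0)$ satisfying Assumptions 1–3. In the theorems, stochastic orders are uniform over the models considered.

### 4.1 One-Shot Simulation

Define
$$r_n=\frac1n+\frac1{\sqrt{m+nm^{1-\kappa}}}.$$

**Theorem 2** (Minimax rate of one-shot procedures). *Under Assumptions 1–4, there is $c>0$ such that every sequence of one-shot procedures satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal M}\ \Pr\bigl(|\hat\theta-\theta_0|\ge c\,r_n/\sqrt{\log n}\bigr)\ge\tfrac12 .$$
*Some sequence of one-shot procedures satisfies $\hat\theta-\theta_0=O_P(r_n\sqrt{\log n})$.*

In regular models, raising $m$ beyond $n$ improves only the constant. Here it keeps improving the rate until $m$ reaches $n^{1+\min\{1,d^*/p\}}$, up to logarithms. If $d^*\ge p$, this budget is quadratic in $n$.

### 4.2 Sequential Simulation

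To specify the input of Algorithm 1, let
$$n_0=\Bigl\lceil\frac n{\log n}\Bigr\rceil,\qquad N=\min\Bigl\{n-n_0,\Bigl\lfloor\frac m{\kappa\log n+\sqrt{\log n}}\Bigr\rfloor\Bigr\},\qquad N_*=\min\Bigl\{n,\frac m{\kappa\log n}\Bigr\}.$$
Note that $N/N_*\to1$. Under Assumption 3(a), take $\mathcal I=\{1,\dots,N\}$. Under Assumption 3(b), let $\hat g$ be the boundary fit of Lemma 1, computed from the last $n_0$ actual observations with $b=n_0^{-(1-\kappa)}$, and take
$$\mathcal I=\{i\le N:y_i\le\hat g(x_i)+b\log n\}.$$
This screening step uses no simulation.

**Theorem 3** (Equivalence to the boundary estimator). *Under Assumptions 1–4, Algorithm 1 with this input satisfies $\hat\theta=\theta_N^\circ+o_P(1/N)$. If $\liminf m/(n\log n)\ge\kappa$, then $\hat\theta=\theta^\circ_n+o_P(1/n)$.*

When the budget is short, the algorithm simply ignores part of the data. Our main result shows that this is optimal.

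**Theorem 4** (Exact minimax risk). *Under Assumptions 1–4, for every $r>0$,*
$$\lim_{n\to\infty}\ \inf_{\text{procedures}}\ \sup_{\mathcal M}\ \Pr\bigl(N_*|\hat\theta-\theta_0|\ge r\bigr)=e^{-2r}.$$
*The limit is attained by subtracting $r/N_*$ from the estimator of Theorem 3. The lower bound holds already within model (1).*

If the model is revealed to the researcher, the same proof gives the same limit with $n$ in place of $N_*$. In this sense, $n$ actual observations and $m$ draws are worth exactly $N_*$ observations with a known likelihood.

*Remark.* The lower bounds over $\mathcal M$ in Theorems 2 and 4 persist if the procedure also sees its shocks. Take $z\sim U[0,1)$ and replace the error in (1) by $-\log(1-\mathrm{frac}(Bz+\omega_{\lfloor Bz\rfloor}))$, where $B$ is an integer. This error is standard exponential for every fixed $\omega$. Give $\omega_0,\dots,\omega_{B-1}$ independent uniform priors. With probability at least $1-m^2/B$, the $m$ values $\lfloor B\tilde z_j\rfloor$ are distinct. Given this event, the errors are i.i.d. and independent of the shocks, which can then be absorbed into the seed. Now let $B\to\infty$.

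#### 4.2.1 On the Orthogonality Condition

KMP transfer the behavior of the oracle to the trained discriminator through a condition of approximate minimization and orthogonality (Assumption 3 in the arXiv version). That condition implies
$$\mathbb M_{\hat\theta}(D_{\hat\theta})\le\mathbb M_{\theta_0}(D_{\theta_0})+o_P(1/n). \tag{2}$$
Their results concern a fixed model, whereas the worst case in Theorem 4 may change with $n$. The next result removes this difference.

**Corollary 5** (Failure in a fixed smooth model). *Let $d=1$, $n=O(m)$, and $m=o(n\log n)$. For every sequence of procedures, there are $\gamma\in C^\infty[0,1]$ and $\theta_0\in[0,1]$ such that, in model (1), $n|\hat\theta-\theta_0|\to\infty$ in probability along a subsequence. If $\hat\theta$ takes values in $\Theta$, then (2) fails in this model.*

The corollary applies to every choice of architecture and training rule, and it allows $m/n\to\infty$. Hence the differentiability assumption in KMP's rate theorem cannot be removed by finding a better discriminator.

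### 4.3 What If the Parameter Is a Vector?

The sequential rate needs neither monotonicity nor smoothness in the covariates.

**Theorem 6** (Vector parameter). *Let $\theta_0\in\Theta\subset\mathbb R^q$, where $\Theta$ has diameter at most one. Suppose that Assumptions 1 and 4 hold and that*
$$P_x|g_\theta-g_{\theta'}|\ge\|\theta-\theta'\|/A\qquad\text{for all }\theta,\theta'\in\Theta .$$
*Then some sequence of procedures satisfies $\|\hat\theta-\theta_0\|=O_P(1/n+(\log n)/m)$.*

By Theorem 4, this order cannot be improved even for $\Theta=[0,1]$. We do not determine the exact constant for $q>1$.

## APPENDIX

Throughout, $n$ is large. Constants $c,C$ depend only on $A$, $\mathcal G$, $q$, and $\sup n/m$. We write $\mu f=\int f\,d\mu$.

Let $F(\cdot\mid x)$ be the distribution function of the excess at $\theta_0$. Put $u_i=y_i-g_{\theta_0}(x_i)$ and $U_i=F(u_i\mid x_i)$. Then $U_i$ is uniform on $[0,1]$ and independent of $x_i$. Every excess density is at least $1/2$ on $[0,1/A]$, so
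$$\Pr\bigl(T_\theta(x,z)<g_\theta(x)+v\bigr)\ge v/(6A^2),\qquad 0\le v\le3A. \tag{3}$$
As the essential infimum of $T_\theta$, the boundary $g_\theta$ inherits its Lipschitz and monotonicity bounds. Under Assumptions 1 and 2, therefore,
$$\min\{1,u_i/A\}\le\tau_i-\theta_0\le u_i,\qquad \Pr\Bigl(\min_{i\le N}u_i\ge v\Bigr)\le e^{-Nv}\quad(0\le v\le1/A). \tag{4}$$

The lower bounds use the following prior on $\gamma$ in model (1). Let $\chi\ge0$ be a $C^\infty$ function that vanishes outside $(-1,1)$ and satisfies $\sum_{l\in\mathbb Z}\chi(\cdot-l)=1$. For an integer $J\ge1$ and a number $k\ge1$, set
$$\psi_\nu(x)=\prod_{l=1}^{d^*}\chi(Jx^{(l)}-\nu_l),\qquad \gamma=\sum_{\nu\in\{0,\dots,J\}^{d^*}}\eta_\nu\psi_\nu,\qquad -\eta_\nu\overset{\text{i.i.d.}}\sim\mathrm{Exp}(k),$$
where $x^{(l)}$ is the $l$th coordinate of $x$. The $\psi_\nu$ sum to one on $[0,1]^d$. Let $w_\nu=\sum_{i\le n}\psi_\nu(x_i)$ and $\bar w=\max_\nu w_\nu$.

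We have $\|\gamma\|_{C^p}\le CJ^p\max_\nu|\eta_\nu|$, and each $w_\nu$ is bounded by a binomial variable with mean at most $n(2/J)^{d^*}$. If $J^{d^*}=O(n^2)$, exponential tails, Bernstein's inequality, and a union bound show that, with probability at least $1-1/n$,
$$\|\gamma\|_{C^p}\le\frac{CJ^p\log n}k,\qquad \bar w\le C\bigl(nJ^{-d^*}+\log n\bigr). \tag{5}$$
Since $\bar w\le n$, the second bound also holds for $\mathbb E\bar w$.

For a given procedure, let $\bar P_\theta$ be the law of everything it observes when $\theta_0=\theta$ and $\gamma$ is drawn from the prior. Define
$$\mathcal R(t)=\int_0^1\bar P_\theta\bigl(|\hat\theta-\theta|\ge t/2\bigr)\,d\theta .$$
The supremum of $\Pr(|\hat\theta-\theta_0|\ge t/2)$ over $\mathcal M$ is at least $\mathcal R(t)$ minus the prior probability that Assumption 3 fails. Lemma 2 below bounds $\mathcal R(t)$.

**Proof of Proposition 1.** Let $s=|\theta-\theta_0|\le2$. Let $\mathbb F(s)$ be the fraction of the $z_i$ below $s$ if $\theta>\theta_0$, and the fraction of the $\tilde z_j$ below $s$ otherwise. On the common support of the two distributions, $D_\theta=1/(1+e^{\theta-\theta_0})$. Points outside the common support are classified with certainty. Hence
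$$\mathbb M_\theta(D_\theta)-\mathbb M_{\theta_0}(D_{\theta_0})=\mathbb F(s)\log(1+e^s)-2\log\cosh(s/2)\ge\mathbb F(s)\bigl(\log2+\tfrac s2\bigr)-\tfrac{s^2}4 .$$
Both versions of $\mathbb F(s)$ have mean $1-e^{-s}\ge0.43s$ and variance at most $Cs/n$. Apply Chebyshev's inequality at the points $1.01^l\rho/n\le2$, $l=0,1,\dots$, and use monotonicity. With probability at least $1-C/\rho$, we get $\mathbb F(s)\ge0.4s$ for all $s\in[\rho/n,2]$. On this event, the display is at least $s/6$ throughout that range. Since $\rho$ is arbitrary, the claim follows. ∎

**Proof of Theorem 2.** *Lower bound.* Lemma 2(i) with $\gamma=0$ and $t=1/(4n)$ gives a limiting error probability of at least $e^{-1/4}$. This suffices if $m\ge n^2$.

Otherwise take $J=\lceil m^{1/(p+d^*)}\rceil$ and $k=C'J^p\log n$. For large $C'$, (5) shows that Assumption 3 holds with prior probability tending to one, and that
$$nk+m\,\mathbb E\bar w\le C(m+nm^{1-\kappa})\log n .$$
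Lemma 2(ii) with $t=c\{(m+nm^{1-\kappa})\log n\}^{-1/2}$ and small $c$ gives $\mathcal R(t)\ge3/4-o(1)$. The larger of the two values of $t$ is at least a constant multiple of $r_n/\sqrt{\log n}$.

*First upper bound.* Here let $N=\min\{n,\lfloor\sqrt m\rfloor\}$. Make $N$ draws at each of $x_1,\dots,x_N$, update $\lambda_i$ as in Algorithm 1, and report $\hat\theta=\min_{i\le N}\lambda_i$. By (4), $\hat\theta\le\theta_N^\circ\le\theta_0+O_P(1/N)$.

Let $0<s\le1/(2A)$. If $\lambda_i<\theta_0-s$, then all $N$ draws at $x_i$ have excess greater than $u_i+s$ at $\theta_0$. Since $F(u_i+s\mid x_i)\ge\min\{U_i+s/2,\,1/(4A)\}$,
$$\Pr(\hat\theta<\theta_0-s)\le N\,\mathbb Ee^{-N(U_1+s/2)}+Ne^{-N/(4A)}\le e^{-Ns/2}+o(1).$$
The error is therefore $O_P(1/n+m^{-1/2})$. This proves the upper bound under Assumption 3(a), and also when $m\ge n^2$.

*Second upper bound.* Suppose that Assumption 3(b) holds and $m<n^2$. Now let $M=\lfloor m/2\rfloor$, $N=\min\{n,M\}\asymp n$, and $b=\max\{M^{-(1-\kappa)},(\log n)/n\}$. Condition on the covariates, and let $\mu$ be the empirical distribution of $x_1,\dots,x_N$. Make $M$ draws at covariates sampled from $\mu$. Make one further draw, with shock $\tilde z_i$, at each $x_i$, $i\le N$.

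For each $\vartheta$ in the grid $\Theta\cap b\mathbb Z$, apply Lemma 1 to the first $M$ draws evaluated at $\vartheta$, obtaining $\hat g_\vartheta$. Since $Mb\ge M^\kappa$, with probability tending to one we have $\mu|\hat g_\vartheta-g_\vartheta|\le C_1b$ at every grid point. Condition on these draws and assume this event. Put
$$H(\vartheta)=\frac1N\sum_{i\le N}\mathbf 1\{y_i\le\hat g_\vartheta(x_i)\},\qquad \Delta=\vartheta-\theta_0,\qquad c_i=\hat g_\vartheta(x_i)-g_{\theta_0}(x_i).$$
Then $\mathbb EH(\vartheta)\le A(C_1b+A\Delta_+)$. If $\Delta\ge4C_1b$, Markov's inequality shows that
$$\Delta/2\le c_i\le2A\Delta\quad\text{for at least half of the indices }i\le N. \tag{6}$$
If also $\Delta=O(b)$, it follows that $\mathbb EH(\vartheta)\ge\Delta/8$.

Let $\tilde\theta$ be the smallest grid point with $H(\tilde\theta)\ge C_2b$, where $C_2\ge C_1$ is a large constant. By Bernstein's inequality and $nb\ge\log n$, each grid point with $\Delta<4C_1b$ meets this requirement with probability at most $n^{-2}$. By Chebyshev's inequality, the first grid point with $\Delta\ge16C_2b$ meets it with probability tending to one. Thus, with probability tending to one, $\tilde\theta$ is one of the boundedly many grid points with $4C_1b\le\Delta\le(16C_2+1)b$.

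For each such grid point, consider the nondecreasing function
$$Z_\vartheta(\theta)=H(\vartheta)-\frac1N\sum_{i\le N}\mathbf 1\{T_\theta(x_i,\tilde z_i)\le\hat g_\vartheta(x_i)\}.$$
For $0<s\le C_1b$, Assumption 2 and (6) give
$$\mathbb EZ_\vartheta(\theta_0+s)\ge\frac1N\sum_{i\le N}\bigl\{F(c_i\mid x_i)-F(c_i-s\mid x_i)\bigr\}\ge\frac s4,$$
and likewise $\mathbb EZ_\vartheta(\theta_0-s)\le-s/4$. Both variances are $O(b/n)$. Therefore $\hat\theta=\sup\{\theta:Z_{\tilde\theta}(\theta)\le0\}$ satisfies
$$\Pr(|\hat\theta-\theta_0|>s)\le Cb/(ns^2)+o(1).$$
On the negligible events where $\tilde\theta$ or $\hat\theta$ is undefined, report $0$. Since $\sqrt{b/n}=o(b)$, the error is
$$O_P\bigl(\sqrt{b/n}\bigr)=O_P\bigl((nm^{1-\kappa})^{-1/2}+\sqrt{\log n}/n\bigr).$$
For each $(n,m)$, use the estimator with the smaller of the two bounds. ∎

**Proof of Theorem 3.** Fix $\varepsilon,\rho>0$. Constants in this proof may depend on them. By (4), the event $\mathcal E=\{\min_{i\le N}u_i\le\rho/N\}$ has probability at least $1-e^{-\rho}$. On $\mathcal E$, we have $\theta^\circ_N\le\theta_0+\rho/N$, and any index attaining $\theta_N^\circ$ has $u_i\le A\rho/N$.

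*Screening.* Under Assumption 3(b), condition on the last $n_0$ observations. By Lemma 1 and Markov's inequality, with probability tending to one the set
$$\mathcal B=\{x:|\hat g(x)-g_{\theta_0}(x)|>\tfrac12b\log n\}$$
satisfies $P_x(\mathcal B)\le2C_1/\log n$. The expected number of $i\le N$ with $x_i\in\mathcal B$ and $u_i\le A\rho/N$ is then at most $A^2\rho P_x(\mathcal B)\to0$. Every other $i\le N$ with $u_i\le A\rho/N$ lies in $\mathcal I$, because $Nb\to\infty$. Also, every $i\in\mathcal I$ has $x_i\in\mathcal B$ or $U_i\le\beta$, where $\beta=2Ab\log n$.

Under Assumption 3(a), the same statements hold with $\mathcal B=\emptyset$ and $\beta=1$. In both cases,
$$\log(N\beta)\le\kappa\log n+O(\log\log n).$$
On $\mathcal E$, apart from an event of vanishing probability, $\mathcal I$ contains an index attaining $\theta_N^\circ$. Since $\lambda_i\le\tau_i$ always, we then have $\hat\theta\le\theta_N^\circ$.

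*Cost.* Assign an independent infinite sequence of shocks to each $i$, to be used in order. Let $\theta'=\theta_N^\circ-\varepsilon/N$, and let $G_i$ be the position of the first shock with $T_{\theta'}(x_i,\tilde z)\le y_i$. Given the data, the $G_i$ are independent and geometric.

The success probability of $G_i$ is at least $\varepsilon/(2N)$, because $g_{\theta'}(x_i)\le y_i-\varepsilon/N$. On $\mathcal E$, it is also at least $U_i-A^2\rho/N$, because $T_{\theta'}\le T_{\theta_0}+A\rho/N$. Hence we may couple $G_i\le G_i'$ on $\mathcal E$, where the $G_i'$ are conditionally independent and geometric with success probabilities
$$\sigma(U_i)=\max\{U_i-A^2\rho/N,\ \varepsilon/(2N)\}.$$
The variables $W_i=G_i'\,\mathbf 1\{x_i\in\mathcal B\text{ or }U_i\le\beta\}$, $i\le N$, are i.i.d., with
$$\mathbb EW_i\le\int_0^\beta\frac{du}{\sigma(u)}+P_x(\mathcal B)\int_0^1\frac{du}{\sigma(u)}\le\log(N\beta)+O(1),\qquad \mathbb EW_i^2\le\int_0^1\frac{2\,du}{\sigma(u)^2}=O(N).$$
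By Chebyshev's inequality, $\sum_{i\le N}W_i\le N\log(N\beta)+O_P(N)$. This is less than $m$ with probability tending to one, since $m\ge N(\kappa\log n+\sqrt{\log n})$.

If the algorithm ends with $\hat\theta<\theta'$, then every draw went to an index with $\lambda_i<\theta'$ at that time. Each $i$ thus received at most $G_i$ draws, so $m\le\sum_{i\in\mathcal I}G_i$. We conclude that
$$\Pr\bigl(\theta_N^\circ-\varepsilon/N\le\hat\theta\le\theta_N^\circ\bigr)\ge1-e^{-\rho}-o(1),$$
which proves the first claim. For the second, $N/n\to1$, and exchangeability gives $\Pr(\theta_N^\circ\ne\theta_n^\circ)\le1-N/n$. ∎

**Proof of Theorem 4.** *Upper bound.* Let $\hat\theta$ be the estimator of Theorem 3. The shifted estimator errs only if $\hat\theta\le\theta_0$ or $\hat\theta\ge\theta_0+2r/N_*$. By Theorem 3 and (4), for every small $\varepsilon>0$ this has probability at most
$$\Pr\Bigl(\theta_N^\circ\le\theta_0+\frac\varepsilon N\Bigr)+\Pr\Bigl(\theta_N^\circ\ge\theta_0+\frac{2r}{N_*}-\frac\varepsilon N\Bigr)+o(1)\le A^2\varepsilon+e^{-2r+\varepsilon}+o(1).$$

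*Lower bound.* Let $t=2r/N_*$. If $N_*=n$, apply Lemma 2(i) with $\gamma=0$. Otherwise $cn\le m\le n\log n$ and $t=2r\kappa(\log n)/m$. Take
$$J=\lceil n^{1/(p+d^*)}\rceil,\qquad k=n^{1-\kappa}(\log n)^2,\qquad L=n/(\log n)^4. \tag{7}$$
By (5), $\|\gamma\|_{C^p}\to0$ in probability and $\Pr(\bar w>k)\to0$. Moreover,
$$(L+1)t\to0,\qquad t^2L(n+m)=O(1/\log n),\qquad \log(L/2k)=\kappa\log n-O(\log\log n).$$
Thus $tm/\log(L/2k)\to2r$. Lemma 2(iii) gives $\mathcal R(t)\ge e^{-2r}-o(1)$, uniformly over procedures. ∎

**Proof of Corollary 5.** Fix an integer $j\ge1$. Use (7) with $p=j$ and $d^*=1$, and take $t=2j/n$. Now $tm/\log(L/2k)\to0$, so Lemma 2(iii) gives $\mathcal R(t)\to1$ uniformly over procedures. Also $\|\gamma\|_{C^j}\to0$ in probability.

Condition the prior on $\|\gamma\|_{C^j}\le2^{-j}$. We can then choose $n_j>n_{j-1}$ so that the conditioned prior $\Pi_j$ satisfies
$$\int_0^1\!\!\int\Pr\nolimits_{\theta,\gamma}\bigl(n_j|\hat\theta_{n_j}-\theta|<j\bigr)\,d\Pi_j(\gamma)\,d\theta\le2^{-j}$$
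for every procedure at sample size $n_j$.

Draw $\gamma_j\sim\Pi_j$ independently and put $\gamma=\sum_j\gamma_j$. The series converges in every $C^l$ norm, so $\gamma\in C^\infty[0,1]$. Given all the terms except $\gamma_j$, adding their sum to every actual and simulated outcome turns our procedure into one for the model with function $\gamma_j$. Hence the last display holds for every $j$ with $\Pi_j$ replaced by the law of $\gamma$.

Summing over $j$ shows that, for almost every $(\theta,\gamma)$, the integrands are summable and so tend to zero. This is the first claim. In such a model, (2) would contradict Proposition 1. ∎

**Proof of Theorem 6.** We localize $\theta_0$ by tests on successively finer nets, an idea that goes back to Le Cam (1973). Let $N=c_0\min\{n,m/\log n\}$ and $\bar s=\lfloor\log_2N\rfloor$. For $s=0,\dots,\bar s$, put
$$e_s=2^{-s},\qquad n_s=\lceil N2^{-(\bar s-s)/2}\rceil,\qquad L_s=\lceil1/(\varepsilon e_s)\rceil .$$
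The constants $\varepsilon\in(0,1)$ and $c_0\le1/5$ are chosen below. Then $\sum_sn_s\le5N\le n$ and $n_se_s\ge2^{(\bar s-s)/2}$. We first ignore the budget.

*Flags.* At stage $s$, to *test* a pair $(y,x)$ against $\vartheta$, make new draws at $x$ until $T_\vartheta(x,\tilde z)\le y$ or $L_s$ draws have failed. In the latter case the pair is *flagged*. Let $\pi(\theta,\vartheta)$ be the probability of a flag when $x\sim P_x$ and $y=T_\theta(x,z)$.

The probability that the first $l$ draws fail equals $1/(l+1)$ when $\theta=\vartheta$, by exchangeability. It is $A^2$-Lipschitz in $\theta$, as one sees by conditioning on $x$ and the draws. Consequently $\pi(\theta,\theta)\le\varepsilon e_s$, the function $\pi$ is $A^2$-Lipschitz in its first argument, and
$$\mathbb E[\text{draws in one test}]\le1+\log L_s+A^2L_s\|\theta-\vartheta\|. \tag{8}$$
A pair with $y<g_\vartheta(x)$ is always flagged. By (3) and the identification condition,
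$$\pi(\theta,\vartheta)+\pi(\vartheta,\theta)\ge\|\theta-\vartheta\|/(6A^3). \tag{9}$$

*One stage.* Start from any $\theta^{(0)}\in\Theta$. At stage $s$, let $\mathcal N$ be an $\varepsilon e_s$-net of $\{\theta\in\Theta:\|\theta-\theta^{(s)}\|\le e_s\}$, consisting of at most $(3/\varepsilon)^q$ of its points. Take $n_s$ unused actual observations. For each $\theta\in\mathcal N$, simulate one outcome at each of their covariates. Test all these pairs against every $\vartheta\in\mathcal N$.

Let $\hat\pi(\vartheta)$ be the fraction of actual pairs that are flagged, and $\hat\pi(\theta,\vartheta)$ the fraction among those simulated at $\theta$. Choose $\theta^{(s+1)}\in\mathcal N$ to minimize
$$\max_{\vartheta\in\mathcal N}|\hat\pi(\theta,\vartheta)-\hat\pi(\vartheta)| .$$

Suppose that $\|\theta^{(s)}-\theta_0\|\le e_s$. Each fraction is an average of $n_s$ i.i.d. indicators with mean at most $(2A^2+1)e_s$. All of them are within $\varepsilon e_s$ of their means, except with probability $C/(n_se_s)$. On that event, a point $\theta^*\in\mathcal N$ nearest to $\theta_0$ has criterion at most $(A^2+2)\varepsilon e_s$. It follows that
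$$|\pi(\theta^{(s+1)},\vartheta)-\pi(\theta^*,\vartheta)|\le(2A^2+6)\varepsilon e_s\qquad\text{for all }\vartheta\in\mathcal N .$$
Taking $\vartheta=\theta^*$ and $\vartheta=\theta^{(s+1)}$ and using (9), we obtain
$$\|\theta^{(s+1)}-\theta^*\|\le12A^3(2A^2+7)\varepsilon e_s .$$
Fix $\varepsilon$, depending only on $A$, so that this implies $\|\theta^{(s+1)}-\theta_0\|\le e_{s+1}$.

*Error and budget.* Fix $j\ge1$. With probability at least $1-C2^{-j/2}$, we have $\|\theta^{(s)}-\theta_0\|\le e_s$ for all $s\le\bar s-j$. Since stage $s$ moves the center by at most $e_s$, all later centers then lie within $3e_{\bar s-j}\le6\cdot2^j/N$ of $\theta_0$. This includes the estimate $\hat\theta=\theta^{(\bar s+1)}$.

On the same event, every stage starts with $\|\theta^{(s)}-\theta_0\|\le3\cdot2^je_s$. Given any such starting point, (8) is at most $2\log N$ for large $n$. A test uses at most $L_s$ draws, so the variance of its cost is at most $2L_s\log N$. By Chebyshev's inequality, stage $s$ uses at most $Cn_s\log N$ draws, except with conditional probability $C/(n_se_s\log N)$. These probabilities sum to $O(1/\log N)$.

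The total cost is therefore at most $CN\log N$, where $C$ depends on neither $j$ nor $c_0$. Choose $c_0$ so that this is at most $m$, and let the procedure stop if it exhausts the budget. Then
$$\Pr(\|\hat\theta-\theta_0\|>6\cdot2^j/N)\le C2^{-j/2}+o(1)$$
for every $j$, which is the claim. ∎

## SUPPORTING LEMMAS

The first lemma is a standard type of bound for boundary estimation (see Korostelev and Tsybakov, 1993). We prove it because we need it for an arbitrary covariate distribution.

**Lemma 1** (Boundary fit). *Let Assumptions 1 and 3(b) hold. Let $(y_j,x_j)$, $j\le M$, be i.i.d. with $x_j\sim\mu$ and $y_j=T_\theta(x_j,z_j)$, and let $M^{-(1-\kappa)}\le b\le1$. There is an estimator $\hat g$, depending only on this sample, $b$, and $\mathcal G$, such that $\mu|\hat g-g_\theta|\le C_1b$ with probability at least $1-3e^{-Mb}$. The constant $C_1$ depends only on $A$ and $\mathcal G$.*

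*Proof.* Write $g=g_\theta$, and let $\mu_M$ be the empirical distribution of the $x_j$. Take a smallest $(b/2)$-net of $\mathcal G$ within $\mathcal G$, shift it down by $b/2$, and call the result $\Gamma$. Then $\log|\Gamma|\le Cb^{-d^*/p}\le CMb$, and some $f^*\in\Gamma$ satisfies $g-b\le f^*\le g$.

Call $f\in\Gamma$ feasible if $f(x_j)\le y_j$ for all $j$. In particular, $f^*$ is feasible. Let $\hat g$ maximize $\mu_Mf$ over the feasible $f$.

By (3), a given $f$ is feasible with probability at most $\exp\{-M\mu(f-g)_+/(6A^2)\}$. So, except with probability $e^{-Mb}$, every feasible $f$ has $\mu(f-g)_+\le Cb$. By Bernstein's inequality and a union bound, except with probability $2e^{-Mb}$, every $f\in\Gamma$ satisfies
$$\mu_M(f-g)_+\le2\mu(f-g)_++Cb,\qquad \mu(g-f)_+\le2\mu_M(g-f)_++Cb .$$
Finally, $\mu_M\hat g\ge\mu_Mf^*$ gives $\mu_M(g-\hat g)_+\le b+\mu_M(\hat g-g)_+$. Combining these inequalities bounds both $\mu(\hat g-g)_+$ and $\mu(g-\hat g)_+$ by a multiple of $b$. ∎

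The second lemma contains all of the lower bounds. Its proof shifts the actual outcomes by $t$ in $2^{d^*}$ steps, each of which has an explicit likelihood ratio. For sequential procedures, a logarithmic potential then limits how much one draw can lower that ratio.

**Lemma 2** (Bayes risk). *Let $0<t<1$, and consider model (1) with the prior defined above.*

*(i) Every procedure satisfies $\mathcal R(t)\ge(1-t)e^{-nt}$. The same holds for any fixed $\gamma$.*

*(ii) Every one-shot procedure satisfies $\mathcal R(t)\ge1-t-2^{d^*}t\,(nk+m\,\mathbb E\bar w)^{1/2}$.*

*(iii) Let $L>2k$, $(L+1)t\le1$, and $\delta=t\sqrt{L(n+m)}$. Every procedure satisfies*
$$\mathcal R(t)\ge(1-t)\exp\Bigl(-\frac{tm}{\log(L/2k)}\Bigr)-2^{d^*}(\delta^2+2\delta)-\Pr(\bar w>k).$$

*Proof.* We may assume that exactly $m$ draws are made. In model (1), the $j$th draw is equivalent to the number $\tilde y_j=\gamma(\tilde x_j)+\tilde z_j$. The *record* consists of the seed, the data, and $\tilde y_1,\dots,\tilde y_m$.

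*Step 1: Reduction to a comparison of two laws.* Suppose that, for some $\alpha\in[0,1]$ and $\zeta\ge0$,
$$\bar P_{\theta-t}(\mathcal E)\ge\alpha\bar P_\theta(\mathcal E)-\zeta\qquad\text{for all }\theta\in[t,1]\text{ and all events }\mathcal E. \tag{10}$$
Taking $\mathcal E=\{\hat\theta>\theta-t/2\}$ gives
$$\bar P_{\theta-t}\bigl(\hat\theta\ge(\theta-t)+t/2\bigr)+\bar P_\theta\bigl(\hat\theta\le\theta-t/2\bigr)\ge\alpha-\zeta .$$
Integrating over $\theta\in[t,1]$ yields $\mathcal R(t)\ge(1-t)\alpha-\zeta$.

For each $\gamma$, the density of the data at $\theta-t$ is at least $e^{-nt}$ times the density at $\theta$. The conditional law of the draws given the data does not depend on the true parameter. Hence (10) holds with $\alpha=e^{-nt}$ and $\zeta=0$, which proves (i).

*Step 2: The likelihood ratio.* Group the indices $\nu$ into classes $a=1,\dots,2^{d^*}$ by the parities of their coordinates. Within a class, the *cells* $\{\psi_\nu>0\}$ are disjoint. Let $\Psi_a$ be the sum of the $\psi_\nu$ in class $a$. Let $Q_a$ be the law of the record when the actual outcomes are
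$$y_i=\theta-t\sum_{a'\le a}\Psi_{a'}(x_i)+\gamma(x_i)+z_i$$
and the simulator is unchanged. Then $Q_0=\bar P_\theta$ and $Q_{2^{d^*}}=\bar P_{\theta-t}$.

Fix $a$. Condition on the actual covariates, the seed, and the $\eta_\nu$ outside class $a$. These have the same law under $Q_{a-1}$ and $Q_a$. Call the two conditional laws $P$ and $Q$, respectively. From now on, $\nu$ ranges over class $a$.

Take any outcome whose covariate $x$ lies in cell $\nu$. Subtract the terms that are known under $P$, and divide by its *weight* $\psi=\psi_\nu(x)\in(0,1]$. Under $P$, this *normalized outcome* is $\eta_\nu$ plus an independent $\mathrm{Exp}(\psi)$ variable. Under $Q$, the normalized actual outcomes are lower by $t$, and the simulated ones are generated as before. Outcomes in no cell have the same conditional density under both laws. Define:

- $R_\nu$, the smallest normalized actual outcome in the cell, or $\infty$ if there is none;
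- $S_\nu$, the minimum of $0$ and the normalized simulated outcomes in the cell;
- $v_\nu=k+\sum_j\psi_\nu(\tilde x_j)$ and $K_\nu=v_\nu+w_\nu$;
- $I_\nu=\mathbf 1\{S_\nu\ge R_\nu+t\}$.

Each $\tilde x_j$ is a function of the earlier record. The joint density of the $\eta_\nu$ and the outcomes is therefore the product of the prior densities and the exponential densities of the outcomes. Under $P$, as a function of $(\eta_\nu)$, it is proportional to
$$\prod_\nu e^{K_\nu\eta_\nu}\,\mathbf 1\{\eta_\nu\le\min(R_\nu,S_\nu)\}. \tag{11}$$
Under $Q$, the factor of proportionality is multiplied by $\prod_\nu e^{-w_\nu t}$, and $R_\nu$ is replaced by $R_\nu+t$. Integrating out the $\eta_\nu$ shows that $P$ and $Q$ are equivalent, with
$$\log\frac{dQ}{dP}=\sum_\nu\Bigl[K_\nu\bigl\{\min(R_\nu+t,S_\nu)-\min(R_\nu,S_\nu)\bigr\}-w_\nu t\Bigr]\ge t\sum_\nu(K_\nu I_\nu-w_\nu). \tag{12}$$

*Step 3: One-shot procedures.* Here $v_\nu$ is fixed by the conditioning. Under $P$, if $w_\nu>0$, the variables $R_\nu-\eta_\nu$ and $S_\nu-\eta_\nu$ are independent and exponential with rates $w_\nu$ and $v_\nu$. Hence
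$$P(I_\nu=1)=e^{-v_\nu t}\,w_\nu/K_\nu, \tag{13}$$
which is also true if $w_\nu=0$. By (12),
$$\mathrm{KL}(P\,\|\,Q)\le t\sum_\nu w_\nu(1-e^{-v_\nu t})\le t^2\sum_\nu w_\nu v_\nu\le t^2(nk+m\bar w).$$
By the inequalities of Pinsker and Jensen, the total variation distance between $Q_{a-1}$ and $Q_a$ is at most $t(nk+m\,\mathbb E\bar w)^{1/2}$. Summing over $a$ gives (10) with $\alpha=1$ and proves (ii).

*Step 4: Sequential procedures.* Suppose that the covariates satisfy $\bar w\le k$. Put $\ell=\log(L/2k)$ and
$$\phi(K)=\min\bigl\{1,\ (\log(L/K))_+/\ell\bigr\}.$$
Let $V_j$ be the value of $\sum_\nu I_\nu K_\nu\phi(K_\nu)$ computed from the data and the first $j$ draws. We track $V_j$ under $P$.

Before any draw, $K_\nu\le2k$, so $\phi(K_\nu)=1$. The cells are independent, and (13) holds with $v_\nu=k$. Therefore
$$\mathbb EV_0=e^{-kt}\sum_\nu w_\nu\ge\sum_\nu w_\nu-Lnt,\qquad \mathrm{Var}(V_0)\le\sum_\nu K_\nu w_\nu\le Ln .$$

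A draw in no cell leaves $V_j$ unchanged. Consider a draw of weight $\psi$ in cell $\nu$, and drop the subscript. If $I=0$ or $K\ge L$, the term of this cell is zero and remains zero.

Otherwise $\min(R,S)=R$. Formula (11), applied to the record so far, shows that $R-\eta$ is conditionally $\mathrm{Exp}(K)$. The indicator $I$ stays at one exactly when the new normalized outcome is at least $R+t$. This has conditional probability
$$\mathbb E\bigl[e^{-\psi(R-\eta+t)}\mid\text{past}\bigr]=e^{-\psi t}\frac K{K+\psi}.$$
In that case the term becomes $(K+\psi)\phi(K+\psi)$, and otherwise it becomes zero. The conditional mean of the increment is thus
$$K\bigl\{e^{-\psi t}\phi(K+\psi)-\phi(K)\bigr\}\ge-K\psi t-\frac K\ell\log\Bigl(1+\frac\psi K\Bigr)\ge-Lt-\frac\psi\ell .$$
Its conditional variance is at most
$$(K+\psi)^2\Bigl(\frac\psi{K+\psi}+\psi t\Bigr)\le(L+1)+(L+1)^2t\le4L .$$

Let $m_a=\sum_j\Psi_a(\tilde x_j)$ be the total weight of the draws in class $a$. Let $\xi$ be $V_0-\mathbb EV_0$ plus the sum of the conditionally centered increments. These terms are orthogonal, so $\mathbb E\xi^2\le4L(n+m)$, and
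$$V_m\ge\sum_\nu w_\nu-\frac{m_a}\ell-L(n+m)t-|\xi| .$$
Since $\phi\le1$, (12) now gives
$$\log\frac{dQ}{dP}\ge-\frac{tm_a}\ell-\delta^2-t|\xi|,\qquad t\,\mathbb E|\xi|\le2\delta .$$

Let $f$ be a function of the record with values in $[0,1]$ that vanishes when $\bar w>k$. Using $e^{-x}\ge1-x$ and removing the conditioning, we obtain
$$Q_af\ge Q_{a-1}\bigl(fe^{-tm_a/\ell}\bigr)-\delta^2-2\delta .$$
The function $fe^{-tm_a/\ell}$ is of the same kind, so we can iterate from $a=2^{d^*}$ down to $a=1$. The $\psi_\nu$ form a partition of unity, so $\sum_am_a=m$ for every record. Taking $f$ to be the indicator of $\mathcal E\cap\{\bar w\le k\}$ gives (10) with
$$\alpha=e^{-tm/\ell},\qquad\zeta=2^{d^*}(\delta^2+2\delta)+\Pr(\bar w>k).$$
This proves (iii). ∎
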